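\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=23mm,paper=a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[square,numbers,sort&compress]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Entrywise and Spectral Precision Solutions to\\ Alignment Research Center Matrix Completion Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

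\begin{document}
\maketitle

We show that a positive semidefinite completion can be approximated in \emph{every} given entry in time nearly linear in the number of entries. The problem comes from two questions that the Alignment Research Center (ARC) posed\footnote{\url{https://www.alignment.org/blog/prize-for-matrix-completion-problems/}} in its work on heuristic estimators~\cite{christiano}.

\paragraph{Question 1 (existence of completions):} A symmetric $n\times n$ matrix $M$ is specified in $m$ positions that include the diagonal. Is $\tO(nm)$ time enough to decide whether the other positions can be filled in to make it positive semidefinite?

\paragraph{Question 2 (approximate squaring):} Suppose that the specified entries come from $M=AA^T$ and that $A\in\RR^{n\times n}$ is known. Is $\tO(nm)$ time enough to produce a positive semidefinite matrix with these entries?

\medskip
Angell~\cite{angell} treated both questions with a spectral bundle method. For Question~2 that method reaches Euclidean residual $\eps$ on the given entries in $\tO(n\sqrt m/\eps^2+\min\{nm/\eps^2,m/\eps^{5/2}\})$ time, with $n^2$ in place of $n\sqrt m$ if the output is not factored. For Question~1 the bound is $\tO(\min\{nm/\eps,m/\eps^{3/2}\})$, where $\eps$ now bounds a proximal gap proportional to the \emph{squared} residual. The constants depend on a penalty parameter larger than $\tr M$, so these are really bounds for residuals relative to the trace. When the diagonal is all ones, a residual of $\eps\tr M$ permits an error of $\eps n$ in a single entry. Tightening the precision to exclude this costs a factor of up to $n^{5/2}$. Our main result removes that cost. Let $\Omega$ be the set of specified positions.

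\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$, a randomized algorithm running in time
\[
\tO\big(\min\{nm/\eps^2,\ m/\eps^{5/2}\}\big)
\]
returns, with high probability, either a certificate that no positive semidefinite completion exists, or a matrix $V$ with $n$ rows and $\tO(1/\eps^2)$ columns such that
\begin{equation}\label{eq:entrywise}
\big|(VV^T)_{ij}-M_{ij}\big|\le \eps\sqrt{M_{ii}M_{jj}}\qquad\text{for all }(i,j)\in\Omega .
\end{equation}
\end{theorem}

Squaring and summing~\eqref{eq:entrywise} bounds the Euclidean residual by $\eps\tr M$. Theorem~\ref{thm:main} therefore implies each of the bounds above. In their parametrization it gives $\tO(\min\{nm/\eps,m/\eps^{5/4}\})$ for Question~1, and it removes the term $n\sqrt m/\eps^2$ for Question~2.

A stricter notion of precision, and the one in ARC's announcement, keeps the given entries exactly and tolerates slightly negative eigenvalues. Let $G$ be the $0/1$ indicator matrix of $\Omega$. Its spectral norm $\|G\|$ is at most the largest number of given entries in a row, and also at most $\sqrt{2m}$. Write $\diag(M)$ for the diagonal part of $M$.

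\begin{corollary}\label{cor:spectral}
In $\tO(m(\|G\|/\eps)^{5/2})$ time one can find, with high probability, either a certificate as above or a matrix $X\succeq-\eps\diag(M)$ that equals $M$ on $\Omega$, stored as a sparse matrix plus a low-rank one.
\end{corollary}

This time is $\tO(n/\eps^{5/2})$ when each row has $O(1)$ given entries, $\tO(nm/\eps^{5/2})$ whenever $\|G\|\le n^{2/5}$, and $\tO(m^{9/4}/\eps^{5/2})$ always. For Question~2 we use $A$ to reach ARC's budget on every pattern, up to a factor $n^{o(1)}/\sqrt\eps$.

\begin{theorem}\label{thm:square}
Given $A$ and the entries of $M=AA^T$ on $\Omega$, one can compute, with high probability, all entries of a matrix $X\succeq-\eps\diag(M)$ that equals $M$ on $\Omega$, in time
\[
n^{7/4+o(1)}m^{1/4}/\sqrt\eps\ \le\ n^{1+o(1)}m/\sqrt{\eps}.
\]
\end{theorem}

We do not obtain logarithmic dependence on $\eps$, and Corollary~\ref{cor:spectral} exceeds the $nm$ budget when $\|G\|$ is much larger than $n^{2/5}$.

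Matrix multiplicative weights~\cite{arorakale} and its rank-one sketch~\cite{carmon} run in nearly linear time at precision relative to the trace, and the latter already has the exponent $5/2$. The nearly linear time method of~\cite{leepad} for diagonal constraints controls their violation on average. Online matrix prediction~\cite{hks} can control every entry, but its regret bound leads to $\tO(n/\eps^2)$ rounds. Interior-point methods~\cite{jiang,songzhang} reach high precision, with bounds superquadratic in $n$ even for $m=O(n)$. To our knowledge, no earlier algorithm achieves~\eqref{eq:entrywise} in $\tO(m\cdot\mathrm{poly}(1/\eps))$ time.

Our starting point is an idea of Sherman~\cite{sherman} for $\ell_\infty$ regression: weight the primal regularizer by the current dual distribution. An earlier matrix extension~\cite{jt} keeps the weights on a vector variable. We place them on the semidefinite variable, where they act by congruence inside a matrix exponential. The two main steps are a smoothness bound for this action that is unaffected by large negative eigenvalues, and a truncation rule for large diagonal entries whose bias is paid for by a damping term.

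\section{Semidefinite feasibility formulation}

We regard $\Omega$ as a symmetric set of ordered pairs containing the diagonal, so $n\le m\le|\Omega|\le2m$. (In Question~2 a missing diagonal can be read from $A$ in $O(n^2)$ time.) Let $\circ$ be the entrywise product, let $\cP X=G\circ X$, and let $B=\cP M$ be the input. We write $\ip{\cdot}{\cdot}$ for the entrywise inner product, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|_\infty$ and $\|\cdot\|_1$ for the maximum and the sum of the absolute values of the entries. Time is counted in real arithmetic, with unit cost for comparisons, scalar elementary functions and Gaussian samples. The notation $\tO$ hides powers of $\log(2n/\eps)$.

The two questions concern the first of the systems
\begin{align}
&X\succeq0,\qquad \cP X=B,\tag{P}\label{eq:P}\\
&Y\succeq0,\qquad \cP Y=Y,\qquad \ip YB<0.\tag{D}\label{eq:D}
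\end{align}
A \emph{certificate} is a solution of~\eqref{eq:D}. It rules out~\eqref{eq:P}, which would give $\ip YB=\ip YX\ge0$.

Throughout, $L=C\log(2n/\eps)$ for a sufficiently large absolute constant $C$. Constants in $O(\cdot)$ do not depend on $C$. An event has \emph{high probability} if it fails with probability $e^{-\Omega(L)}$.

If some $M_{ii}<0$, or $M_{ij}^2>M_{ii}M_{jj}$ for some $(i,j)\in\Omega$, then a fully specified principal submatrix of order at most two has a negative eigenvalue. Its eigenvector gives a rank-one certificate. Otherwise, all given entries in a row with $M_{ii}=0$ vanish, and we delete such indices, keeping $L$ unchanged. We then divide $M_{ij}$ by $\sqrt{M_{ii}M_{jj}}$. Solutions and certificates transfer back by diagonal scaling and padding with zeros. Thus we assume from now on that
\[
B_{ii}=1\quad\text{for all }i,\qquad \|B\|_\infty\le1 .
\]

\section{Reweighted matrix exponential method}

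The state of the method is a triple $(U,S,q)$. The matrices $U$ and $S$ are symmetric and supported on $\Omega$. They accumulate residuals and dual steps, respectively. The positive vector $q\in\RR^n$ accumulates weights. The residuals define
\begin{equation}\label{eq:softmax}
Z=\sum_{(i,j)\in\Omega}\cosh U_{ij},\qquad
p_i=\frac1Z\sum_{j:(i,j)\in\Omega}\cosh U_{ij},\qquad
R_{ij}=\frac{\sinh U_{ij}}Z .
\end{equation}
Thus $p$ is a probability vector that favors rows with large residuals. The matrix $R$ is supported on $\Omega$ and satisfies $\sum_j|R_{ij}|\le p_i$. Next put
\begin{equation}\label{eq:primal}
w=p+q,\qquad \Pi=\diag(w),\qquad W=\Pi^{-1/2}S\,\Pi^{-1/2},\qquad X=\tfrac1n\Pi^{-1/2}e^W\Pi^{-1/2}.
\end{equation}
Our potential is
\begin{equation}\label{eq:potential}
\Psi=\log Z+\Phi-\ip SB,\qquad\text{where}\quad \Phi=\tfrac1n\tr e^W=\sum_iw_iX_{ii}.
\end{equation}
To describe its derivatives, define $\gamma\in\RR^n$ and, for $a\in\RR^n$, a matrix $Q(a)$ by
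\[
\gamma_i=\frac{(We^W)_{ii}}{nw_i},\qquad
Q(a)_{ij}=R_{ij}\Big(1+\ip ap-\frac{a_i+a_j}2\Big).
\]
As the proof of Lemma~\ref{lem:step} will show, the gradient of $\Psi$ in $S$ is $\cP X-B$, and its gradient in $U$ is $Q(\gamma)$. For fixed $q$, the flow
\[
\dot U=\cP X-B,\qquad \dot S=-Q(\gamma)
\]
therefore conserves $\Psi$. Conservation laws of this kind are familiar from learning in zero-sum games~\cite{bailey}. As long as $\ip SB$ stays bounded, so does $U$, and the time average of $\cP X-B$ tends to zero in every entry. If $\ip SB$ becomes large, we will obtain a certificate. Convexity of $\Psi$ is never used.

\subsection{Stochastic discretization}

Algorithm~\ref{alg:main} follows the flow with one Gaussian sample per step, and never forms $X$ or $\gamma$. The diagonal of $X$ can be large, so the algorithm discards the large coordinates of each sample. It compensates by decreasing the corresponding diagonal entries of $S$. The parameters are
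\[
\eta=\frac{\eps}{L^{10}},\qquad T=\Big\lceil\frac{5L}{\eta\eps}\Big\rceil,\qquad \theta=96L^3\eta,\qquad \Lambda=\theta T=O(L^4/\eps).
\]
For large $C$ they satisfy
\begin{equation}\label{eq:params}
T\eta^2\le6L^{-9},\qquad 1/T\le\eta,\qquad \theta\le\frac1{10L},\qquad 4e^{-L/4}\le\eta .
\end{equation}

\paragraph{Sampler requirement.} The algorithm uses a fixed polynomial $\varphi$ with
\begin{equation}\label{eq:poly}
|\varphi(\lambda)^2-e^\lambda|\le\eta/\Lambda^2\qquad\text{for all }\lambda\in[-\Lambda,L].
\end{equation}
We construct it in Section~\ref{sec:cost}.

\begin{algorithm}[ht]
\caption{Entrywise positive semidefinite completion}\label{alg:main}
\begin{algorithmic}[1]
\STATE $U\gets0$, \ $S\gets0$, \ $q\gets\one/n$
\FOR{$t=1,\dots,T$}
\STATE compute $p,R,\Pi,W$ from~\eqref{eq:softmax} and~\eqref{eq:primal}; these stay fixed during the iteration
\IF{$\ip SB>3L$}
\RETURN $Y=L\Pi-S$
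\ENDIF
\STATE draw $g\sim N(0,I)$, and set $x\gets(n\Pi)^{-1/2}\varphi(W)g$ and $y\gets\Pi^{-1}Sx$
\STATE $h_i\gets x_i^2+y_i^2/L^2$ for all $i$, \ $J\gets\{i:h_i>5L\}$
\STATE $v\gets x\circ(\one-\one_J)$, \ $a\gets v\circ y$, \ $v^{(t)}\gets v$
\STATE $U\gets U+\delta U$, where $\delta U=\eta\,(\cP(vv^T)-B)$
\STATE $S\gets S+\delta S$, where $\delta S=-\eta\,\big(Q(a)+90L^3\diag(p\circ\one_J)\big)$
\STATE $q\gets q+p/T$
\ENDFOR
\RETURN $V=T^{-1/2}\,[v^{(1)}\ \cdots\ v^{(T)}]$
\end{algorithmic}
\end{algorithm}

\section{Deciding the existence of completions}

We now prove Theorem~\ref{thm:main}. Two facts reduce its correctness claim to an upper bound on the potential.

\begin{fact}\label{fact:size}
Every state reached by the algorithm satisfies
\[
w_i\ge1/n,\qquad \textstyle\sum_iw_i\le3,\qquad \|W\|\le\Lambda,\qquad \ip SB\le3L+1 .
\]
Every step satisfies
\[
\|\delta U\|_\infty\le6L\eta,\qquad |Q(a)_{ij}|\le6L^2|R_{ij}|,\qquad
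\|\Pi^{-1/2}\,\delta S\,\Pi^{-1/2}\|\le\theta,\qquad |\ip{\delta S}B|\le\theta .
\]
\end{fact}

\begin{proof}
The bounds on $w$ follow from the update of $q$. Truncation ensures $v_i^2\le5L$. Since $|x_iy_i|\le Lh_i/2$, it also ensures $|a_i|\le5L^2/2$. This gives the bounds on $\delta U$ and $Q(a)$, and hence $\sum_j|\delta S_{ij}|\le\theta p_i$. It follows that $|\ip{\delta S}B|\le\theta$, and the stopping rule gives $\ip SB\le3L+1$. By diagonal dominance, $\pm\delta S\preceq\theta\diag(p)\preceq\theta\Pi$. Summing the first of these inequalities over past steps gives $\pm S\preceq\theta T\diag(q)\preceq\Lambda\Pi$.
\end{proof}

Call a state reached by the algorithm \emph{good} if $\Psi\le L$.

\begin{fact}\label{fact:good}
In a good state,
\[
\Phi\le5L,\qquad W\preceq LI,\qquad \|U\|_\infty\le5L,\qquad \gamma_i\ge-1,\qquad \textstyle\sum_iw_i|\gamma_i|=O(L^2).
\]
If the algorithm ends in a good state, then its output satisfies~\eqref{eq:D} or~\eqref{eq:entrywise}.
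\end{fact}

\begin{proof}
The nonnegative numbers $\log Z$ and $\Phi$ have sum $\Psi+\ip SB\le4L+1$. Hence $\Phi\le5L$, $\lambda_{\max}(W)\le\log(5nL)\le L$, and $|U_{ij}|\le\log(2Z)\le5L$. For $\lambda\le L$ we have $-1\le\lambda e^\lambda\le Le^\lambda$. As $nw_i\ge1$, this gives $-1\le\gamma_i\le LX_{ii}$, so $\sum_iw_i|\gamma_i|\le L\Phi+3$.

If the output is $Y=L\Pi-S$, then $Y=\Pi^{1/2}(LI-W)\Pi^{1/2}\succeq0$. It is supported on $\Omega$, and $\ip YB=L\sum_iw_i-\ip SB<0$. If the output is $V$, then the final $U$ equals $\eta T(\cP(VV^T)-B)$. Every entry of $\cP(VV^T)-B$ is therefore at most $5L/(\eta T)\le\eps$ in absolute value.
\end{proof}

It remains to show that all states are good with high probability. A change of weights replaces $W$ by a congruent matrix $e^DWe^D$. The difference can have norm of order $\Lambda\|D\|$, which is too large for the usual additive smoothness bound on $\tr e^W$. The next lemma shows that the contributions of the large negative eigenvalues cancel.

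\begin{lemma}\label{lem:smooth}
Let $W,E,D$ be symmetric $n\times n$ matrices with $W\preceq LI$ and $\|E\|,\|D\|\le\theta\le1/(10L)$. Then
\[
\tr\exp\big(e^D(W+E)e^D\big)=\tr e^W+\tr(e^WE)+2\tr(We^WD)+O\big(L^2\theta^2(\tr e^W+n)\big).
\]
\end{lemma}

\begin{proof}
For $s\in[0,1]$ let $W_s=e^{sD}(W+sE)e^{sD}$, $E_s=e^{sD}Ee^{sD}$ and $f(s)=\tr e^{W_s}$. Differentiating gives
\[
W_s'=DW_s+W_sD+E_s,\qquad W_s''=D^2W_s+2DW_sD+W_sD^2+2(DE_s+E_sD).
\]
So $f'(0)=\tr(e^WE)+2\tr(We^WD)$, and it suffices to bound $f''$.

By Ostrowski's theorem~\cite[Theorem 4.5.9]{hj}, congruence by $e^{sD}$ multiplies each ordered eigenvalue by a factor in $[e^{-2\theta},e^{2\theta}]$. Together with Weyl's inequality, this yields
\[
\lambda_k(W_s)\le e^{2\theta}\big(\max\{\lambda_k(W),0\}+\theta\big)\le\max\{\lambda_k(W),0\}+1 .
\]
Consequently $W_s\preceq(L+1)I$ and $f(s)\le e(\tr e^W+n)$.

Fix $s$ and work in an orthonormal eigenbasis of $W_s$, with eigenvalues $\lambda_k$. Define the divided differences
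\[
\kappa_{kl}=\frac{e^{\lambda_k}-e^{\lambda_l}}{\lambda_k-\lambda_l},\qquad
\sigma_{kl}=2\,\frac{\lambda_ke^{\lambda_k}-\lambda_le^{\lambda_l}}{\lambda_k-\lambda_l}
=e^{\lambda_k}+e^{\lambda_l}+(\lambda_k+\lambda_l)\kappa_{kl},
\]
extended by continuity to equal eigenvalues. The derivative of $e^{W_s}$ is $\kappa\circ W_s'$ in this basis~\cite[Theorem V.3.3]{bhatia}. Hence $f''=\tr(e^{W_s}W_s'')+\sum_{k,l}\kappa_{kl}(W_s')_{kl}^2$. Here $(W_s')_{kl}=(\lambda_k+\lambda_l)D_{kl}+(E_s)_{kl}$, and
\[
\tr(e^{W_s}W_s'')=\sum_{k,l}(e^{\lambda_k}+e^{\lambda_l})\big((\lambda_k+\lambda_l)D_{kl}^2+2D_{kl}(E_s)_{kl}\big).
\]
Collecting terms,
\begin{equation}\label{eq:hessian}
f''=\sum_{k,l}\Big(\kappa_{kl}(E_s)_{kl}^2+2\sigma_{kl}D_{kl}(E_s)_{kl}+(\lambda_k+\lambda_l)\sigma_{kl}D_{kl}^2\Big).
\end{equation}

We claim that all three coefficients are $O(L^2)(e^{\lambda_k}+e^{\lambda_l}+1)$ in absolute value. By symmetry, assume $\lambda_k\ge\lambda_l$. Then $0\le\kappa_{kl}\le e^{\lambda_k}$. By the mean value theorem, $\sigma_{kl}=2(1+\xi)e^\xi$ for some $\xi\le\lambda_k\le L+1$, so $|\sigma_{kl}|=O(L)(e^{\lambda_k}+1)$. For the third coefficient, write
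\[
(\lambda_k+\lambda_l)\sigma_{kl}=2\lambda_k\sigma_{kl}-2(\lambda_ke^{\lambda_k}-\lambda_le^{\lambda_l}).
\]
The last term is $O(L)(e^{\lambda_k}+1)$. If $\lambda_k\ge0$, then $|\lambda_k\sigma_{kl}|\le(L+1)|\sigma_{kl}|$. If $\lambda_k<0$, then $|\lambda_k|\le|\xi|$ and $\xi<0$, so $|\lambda_k\sigma_{kl}|\le2|\xi(1+\xi)|e^\xi=O(1)$. This proves the claim.

In any orthonormal basis, each row of $D$ and of $E_s$ has squared length $O(\theta^2)$. Thus~\eqref{eq:hessian} gives $|f''(s)|=O(L^2\theta^2)(f(s)+n)$, and Taylor's theorem completes the proof.
\end{proof}

We apply this to one step of the algorithm. Mark quantities after the step with a superscript $+$, and define the \emph{linearized change}
\[
\ell=\ip{X-B}{\delta S}+\ip{Q(\gamma)}{\delta U}.
\]

\begin{lemma}\label{lem:step}
A step from a good state satisfies $\Psi^+-\Psi\le\ell+1/T+O(L^9\eta^2)$ and $|\ell|=O(L^4\eta)$.
\end{lemma}

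\begin{proof}
For $|d|\le1$ we have $\cosh(u+d)=\cosh u+d\sinh u+O(d^2\cosh u)$. Since $\|\delta U\|_\infty\le6L\eta\le\theta$, it follows that
\begin{align}
\log Z^+-\log Z&=\ip R{\delta U}+O(\theta^2),\label{eq:dZ}\\
w_i^+-w_i&=\sum_jR_{ij}\,\delta U_{ij}-p_i\ip R{\delta U}+p_i/T+O(\theta^2p_i).\label{eq:dw}
\end{align}
In particular $|w_i^+-w_i|\le(12L\eta+1/T+O(\theta^2))p_i\le\theta w_i$. Let $D$ be diagonal with $D_{ii}=-\frac12\log(w_i^+/w_i)$, and let $E=\Pi^{-1/2}\,\delta S\,\Pi^{-1/2}$. Then $W^+=e^D(W+E)e^D$ and $\|D\|,\|E\|\le\theta$. Moreover, $2w_iD_{ii}=-(w_i^+-w_i)+O(\theta^2w_i)$. Lemma~\ref{lem:smooth} and Fact~\ref{fact:good} give
\begin{align*}
\Phi^+-\Phi&=\ip X{\delta S}+2\sum_iw_i\gamma_iD_{ii}+O(L^3\theta^2)\\
&=\ip X{\delta S}-\sum_i\gamma_i(w_i^+-w_i)+O(L^3\theta^2).
\end{align*}
Substitute~\eqref{eq:dw}, add~\eqref{eq:dZ}, and subtract $\ip{\delta S}B$. By symmetry of $R$ and $\delta U$, the terms linear in $\delta U$ sum to $\ip{Q(\gamma)}{\delta U}$. Hence
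\[
\Psi^+-\Psi=\ell-\ip\gamma p/T+O(L^3\theta^2).
\]
The first assertion follows because $\gamma_i\ge-1$.

For the second, $|\ip X{\delta S}|=\frac1n|\tr(e^WE)|\le\theta\Phi$ and $|\ip B{\delta S}|\le\theta$. Also $\|Q(\gamma)\|_1\le1+2\sum_ip_i|\gamma_i|=O(L^2)$, so $|\ip{Q(\gamma)}{\delta U}|=O(L^3\eta)$.
\end{proof}

With exact sampling, no truncation and no damping, $\ell$ would have mean zero. We now show that the damping term in $\delta S$ covers the bias caused by truncation.

\begin{lemma}\label{lem:drift}
Conditional on a good current state, $\EE\,\ell\le O(L^3\eta^2)$.
\end{lemma}

\begin{proof}
The vectors $x=(n\Pi)^{-1/2}\varphi(W)g$ and $y=(n\Pi)^{-1/2}W\varphi(W)g$ are centered Gaussians, and the spectrum of $W$ lies in $[-\Lambda,L]$. Using~\eqref{eq:poly}, $nw_i\ge1$, and $\lambda^2e^\lambda\le L^2e^\lambda+1$ for $\lambda\le L$, we obtain
\begin{equation}\label{eq:moments}
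|\EE\,x_ix_j-X_{ij}|\le\eta,\qquad |\EE\,x_iy_i-\gamma_i|\le\eta,\qquad \EE\,y_i^2\le L^2X_{ii}+2 .
\end{equation}
Thus $\mu_i:=\EE\,h_i\le2X_{ii}+1$. Put
\[
\pi_i=\Pr[i\in J],\qquad b_i=\EE[h_i\one_{i\in J}],\qquad \beta=\sum_ip_ib_i,\qquad \Gamma=\sum_ip_i\pi_i(X_{ii}-1).
\]
Here $\beta$ measures the discarded mass, and $\Gamma$ measures the effect of the damping.

We first compare these two quantities. If $h_i>L\mu_i$, then $x_i^2>L\,\EE x_i^2$ or $y_i^2>L\,\EE y_i^2$. This has probability at most $4e^{-L/2}\le\eta$. Since $\EE h_i^2\le3\mu_i^2$, the Cauchy--Schwarz inequality and~\eqref{eq:params} give $\EE[h_i\one_{h_i>L\mu_i}]\le\eta\mu_i$. Therefore
\[
b_i\le L\mu_i\pi_i+\eta\mu_i .
\]
If $X_{ii}>2$, then $\mu_i\le5(X_{ii}-1)$. If $X_{ii}\le2$, then $\mu_i\le5$, so $i\in J$ implies $h_i>L\mu_i$, and $\pi_i\le\eta$. In both cases $\mu_i\pi_i\le5\pi_i(X_{ii}-1)+10\eta$. Finally, $\sum_ip_i\mu_i\le2\Phi+1\le11L$. Combining these estimates,
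\begin{equation}\label{eq:beta}
\beta\le5L\Gamma+21L\eta .
\end{equation}

Now let $\bar X=\EE\,vv^T$ and $\bar a=\EE\,a$. If $i$ or $j$ lies in $J$, then $|x_ix_j|\le\max\{h_i,h_j\}$, and this maximum is attained at an index in $J$. Also $|x_iy_i|\le Lh_i/2$. Hence~\eqref{eq:moments} gives
\begin{equation}\label{eq:bias}
|\bar X_{ij}-X_{ij}|\le\eta+b_i+b_j,\qquad |\bar a_i-\gamma_i|\le\eta+Lb_i/2 .
\end{equation}
The map $Q$ is affine, its values are supported on $\Omega$, and $B_{ii}=1$. So
\begin{align*}
\EE\,\ell/\eta&=-\ip{X-B}{Q(\bar a)}-90L^3\Gamma+\ip{Q(\gamma)}{\bar X-B}\\
&=\ip{Q(\bar a)}{\bar X-X}+\ip{Q(\gamma)-Q(\bar a)}{\bar X-B}-90L^3\Gamma .
\end{align*}
By Fact~\ref{fact:size} and~\eqref{eq:bias}, the first inner product is at most $6L^2(\eta+2\beta)$. For the second, $\|\bar X-B\|_\infty\le6L$ and
\[
\|Q(\gamma)-Q(\bar a)\|_1\le2\sum_ip_i|\gamma_i-\bar a_i|\le2\eta+L\beta .
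\]
Thus $\EE\,\ell/\eta\le18L^2\beta-90L^3\Gamma+O(L^2\eta)$. By~\eqref{eq:beta}, this is at most $O(L^3\eta)$.
\end{proof}

We can now finish the proof of correctness. Initially $\Psi=\log|\Omega|+1\le L/2$. Let $\tau\le T$ be the number of steps taken until the algorithm ends or first reaches a state that is not good. Let $\ell_t$ be the linearized change in step $t$, and let $\EE_t$ denote expectation given the preceding steps. By Lemma~\ref{lem:step}, the martingale differences $(\ell_t-\EE_t\ell_t)\one_{t\le\tau}$ are bounded by $O(L^4\eta)$. The squares of these bounds sum to $O(TL^8\eta^2)=O(1/L)$. By Azuma's inequality, the sum of the differences exceeds $L/4$ with probability $e^{-\Omega(L^3)}$. Outside this event, Lemmas~\ref{lem:step} and~\ref{lem:drift} bound the potential after $\tau$ steps by
\[
L/2+L/4+T\big(1/T+O(L^9\eta^2)\big)=3L/4+O(1)\le L .
\]
That state is good, so the algorithm has ended there. Its output is correct by Fact~\ref{fact:good}.

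\subsection{Cost per iteration}\label{sec:cost}

There are $T=\tO(1/\eps^2)$ iterations. The matrices $U,S,R,W,Q(a)$ are supported on $\Omega$, so everything except $\varphi(W)g$ takes $O(m)$ time per iteration. For~\eqref{eq:poly}, it suffices that $\varphi$ approximate $e^{\lambda/2}$ on $[-\Lambda,L]$ within $\zeta=\eta e^{-L/2}/(3\Lambda^2)$. Note that $\log(1/\zeta)=O(L)$. We give two choices of $\varphi$.

For $b>0$ and $\delta\in(0,1/2)$, some polynomial of degree $O(\sqrt{\max\{b,\log(1/\delta)\}\log(1/\delta)})$ approximates $e^{-u}$ on $[0,b]$ within $\delta$~\cite[Theorem 4.1]{sv}. Apply this with $u=(L-\lambda)/2$ and $\delta=e^{-O(L)}$. The degree is $\tO(\sqrt\Lambda)=\tO(1/\sqrt\eps)$. We may use the Chebyshev interpolant of this degree, which loses only a logarithmic factor in the error and is computed once in $\tO(1/\eps)$ time. The Chebyshev recurrence then evaluates $\varphi(W)g$ in $\tO(m/\sqrt\eps)$ time.

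Alternatively, take $\varphi(\lambda)=(1+\lambda/2^{k+1})^{2^k}$. For $2^k\ge\Lambda^2$ its error is $O(e^{L/2}\Lambda^2/2^k)$, so $k=O(L)$ suffices. In exact arithmetic, the Lanczos recurrence started at $g$ terminates within $n$ steps. In $O(nm)$ time it yields a nonzero polynomial $\chi$ of degree at most $n$ with $\chi(W)g=0$. We compute $\varphi\bmod\chi$ by $k$ squarings in $O(kn^2)$ time, and apply the remainder to $g$ in $O(nm)$ time.

The better choice costs $\tO(\min\{nm,m/\sqrt\eps\})$ per iteration. This proves Theorem~\ref{thm:main}.\qed

\subsection{Exact agreement}

To prove Corollary~\ref{cor:spectral}, first find $\rho$ with $\|G\|\le\rho\le2\|G\|$. The power method from a random start does so with high probability in $\tO(m)$ time. Run Algorithm~\ref{alg:main} with precision $\eps/\rho$. If it returns $V$, compute $E=\cP(VV^T)-B$, which takes $O(mT)$ time. Since $|E_{ij}|\le(\eps/\rho)G_{ij}$, we have $\|E\|\le(\eps/\rho)\|G\|\le\eps$. The matrix $VV^T-E$ equals $B$ on $\Omega$, and its eigenvalues are at least $-\eps$. Undoing the diagonal scaling gives the corollary.\qed

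\section{Approximate squaring}

In Question~2 the system~\eqref{eq:P} is feasible, so Algorithm~\ref{alg:main} returns a factor $V$ with high probability. This solution does not use $A$. Writing out $VV^T$ takes at most $\tO(n^2/\eps^2)$ further time.

We now use $A$ to prove Theorem~\ref{thm:square}. As in Hutch++~\cite{hutch}, we keep a low-rank part exactly and sample the rest. Bounding the sampling error on $\Omega$ is a masked covariance estimation problem, and our variance calculation follows the approach of~\cite{cgt}. The additional idea is to choose the low-rank part after weighting each row by its number of given entries. This makes rank $\tO(\sqrt m/\eps)$ sufficient for every pattern.

We use three published results.
\begin{enumerate}
\item \textit{\textbf{Range finding}}~\cite[Corollary 10.9]{hmt}. Let $F$ be $n\times n$, let $4\le r\le n/2$, and let $N$ be the orthogonal projector onto the span of $Fg_1,\dots,Fg_{2r}$ for independent standard Gaussian vectors $g_s$. With probability $1-O(e^{-r})$,
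\[
\|(I-N)F\|=O\big(\sigma_{r+1}(F)+\|F\|_F/\sqrt r\big)=O(\|F\|_F/\sqrt r).
\]
\item \textit{\textbf{Matrix Bernstein inequality}}~\cite[Theorem 1.4]{tropp}. Let $H_s$ be independent centered symmetric $n\times n$ matrices with $\|H_s\|\le b$ and $\|\sum_s\EE H_s^2\|\le\sigma^2$. Then
\[
\Pr\Big[\Big\|\sum_sH_s\Big\|\ge u\Big]\le2n\exp\Big(-\frac{u^2}{2\sigma^2+2bu/3}\Big).
\]
\item \textit{\textbf{Rectangular multiplication}}~\cite{openai,uznanski,abz}. Over $\RR$, the matrix multiplication exponents satisfy $\omega(1,1,1)\le9/4$ and $\omega(1,\frac12,1)=2$. The exponent is convex and symmetric in its arguments. Hence, for $\sqrt n\le r\le n$, a product with dimensions $n,n,r$ in any order takes $n^{7/4+o(1)}\sqrt r$ time.
\end{enumerate}

\paragraph{The algorithm.} After the normalization of Section~1, the rows of $A$ have unit length. Put $r=\lceil L^3\sqrt{|\Omega|}/\eps\rceil$. If $r>n/2$, return $AA^T$. Otherwise let $d_i=\sum_jG_{ij}$ and $\Delta=\diag(d)$. Apply range finding to $F=A^T\Delta^{1/2}$ to obtain $N$. Draw fresh standard Gaussian vectors $g_1',\dots,g_r'$, and set
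\[
z_s=A(I-N)g_s',\qquad X_0=ANA^T+\frac1r\sum_{s=1}^rz_sz_s^T .
\]
Return $X=X_0-\cP(X_0-M)$, that is, overwrite the entries of $X_0$ on $\Omega$ with the given values.

\paragraph{Correctness.} Since $X_0\succeq0$, it suffices to show that $\|\cP(X_0-M)\|\le\eps$. Let $\Sigma=A(I-N)A^T$. Then $M=ANA^T+\Sigma$ and $\Sigma_{ii}\le1$. We have $\|F\|_F^2=|\Omega|$ and $\Delta^{1/2}\Sigma\Delta^{1/2}=F^T(I-N)F$. So, with high probability,
\[
\Sigma\preceq\nu\Delta^{-1},\qquad \nu=O(|\Omega|/r).
\]
Fix such an $N$. The matrix $G^2$ is positive semidefinite with diagonal $d$. The Schur product theorem therefore gives
\begin{equation}\label{eq:schur}
G^2\circ\Sigma\preceq\nu\,G^2\circ\Delta^{-1}=\nu I .
\end{equation}

The vectors $z_s$ are independent with distribution $N(0,\Sigma)$. Let $K_s=\cP(z_sz_s^T)=\diag(z_s)G\diag(z_s)$ if $\|z_s\|_\infty^2\le L$, and let $K_s=0$ otherwise. The second case has probability at most $2ne^{-L/2}$, so with high probability it occurs for no $s$. By the Cauchy--Schwarz inequality applied to each entry,
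\[
\|\EE K_s-\cP\Sigma\|\le n\sqrt{6n}\,e^{-L/4}\le\eps/2 .
\]
Furthermore, $\|K_s\|\le L\|G\|\le L\sqrt{|\Omega|}$, and
\[
K_s^2\preceq L\diag(z_s)G^2\diag(z_s)=L\,G^2\circ(z_sz_s^T).
\]
By~\eqref{eq:schur}, $\EE K_s^2\preceq L\nu I$. Apply the Bernstein inequality to $H_s=K_s-\EE K_s$ with
\[
b=2L\sqrt{|\Omega|},\qquad \sigma^2=rL\nu=O(L|\Omega|),\qquad u=\eps r/2\ge L^3\sqrt{|\Omega|}/2 .
\]
It gives $\|\frac1r\sum_sH_s\|\le\eps/2$, except with probability $2ne^{-\Omega(L^2)}$. Together these bounds yield
\[
\|\cP(X_0-M)\|=\Big\|\frac1r\sum_sK_s-\cP\Sigma\Big\|\le\eps .
\]

\paragraph{Running time.} We never form $N$. Fast Gaussian elimination~\cite{imh} on the $2r\times2r$ Gram matrix of the vectors $Fg_s$ selects a basis among them and inverts its Gram matrix. This takes $r^{9/4+o(1)}$ time. If $K$ has this basis as its columns, then $N=K(K^TK)^{-1}K^T$. The remaining work is $O(n^2)$ operations and a constant number of products with dimensions at most $n,n,2r$. Including the case $r>n/2$, the total is $n^{7/4+o(1)}\sqrt{\min\{r,n\}}$. If $\eps\ge1/n$, then $L=O(\log n)$, and otherwise $n\le1/\eps$. In both cases the total is at most $n^{7/4+o(1)}m^{1/4}/\sqrt\eps$, which proves Theorem~\ref{thm:square}.\qed

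\medskip
If a positive semidefinite output is required, one can return $X+\eps\diag(M)$. It matches every given off-diagonal entry exactly, and every diagonal entry within a factor $1+\eps$.

\end{document}
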